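\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Flow}{\textnormal{\textsc{Flow}}}
\DeclareMathOperator{\clip}{clip}

\title{Tuning-Free Sampling to High Accuracy from Stochastic Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

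\begin{document}

\begin{abstract}
The \textsc{Fuse} step size schedule of Sharrock and Nemeth samples a log-concave target to KL accuracy $\eps$ in $\widetilde O(\eps^{-2})$ iterations without tuning. Its analysis concerns an ideal, infinite-particle schedule whose iterates stay bounded. We show that a tuning-free sampler needs only $\mathrm{polylog}(1/\eps)$ stochastic gradients. For log-concave targets, smooth or not, we give a finite-particle algorithm whose total cost is $(G^2+Ld)D^2$ up to logarithmic factors. The gradient bound $G$, the smoothness $L$, and the initial distance $D$ are all unknown to the algorithm. We assume neither strong convexity nor stability of the iterates, and the term $G^2D^2$ is necessary even for tuned algorithms. A second algorithm dispenses with convexity. For bounded stochastic gradients and any target satisfying a Poincar\'e inequality, it reaches total variation error $\eps$ at a cost polylogarithmic in $1/\eps$, knowing neither the gradient bound nor the Poincar\'e constant.
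\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Drawing a sample from a density $\pi\propto e^{-U}$ on $\R^d$ can be phrased as the problem of minimizing
\[
\mathcal F(\mu)=\KL(\mu\|\pi)
\]
over probability measures. The Wasserstein gradient flow of $\mathcal F$ is the law of the Langevin diffusion \citep{jko}. Its best known discretization is the unadjusted Langevin algorithm,
\[
x_{t+1}=x_t-\eta_t\nabla U(x_t)+\sqrt{2\eta_t}\,z_t,\qquad z_t\sim\mathcal N(0,\mathbf I_d),
\]
in which $\nabla U$ is often replaced by a mini-batch estimate \citep{wt}. The step sizes recommended by theory depend on the size of the gradients and on the distance to $\pi$ \citep{dmm}. A user rarely knows either.

\citet{sn} address this difficulty with an adaptive schedule called \textsc{Fuse}. For convex $U$, their main result (Sections 4.2--4.3 of that paper) bounds the error of an averaged law $\bar\mu_T$ after $T$ iterations by
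\begin{equation}\label{eq:fuse}
\KL(\bar\mu_T\|\pi)=O\Big(\frac{GD}{\sqrt T}\log_+\frac Dr\Big).
\end{equation}
Here $D$ bounds the initial Wasserstein distance to $\pi$, $G$ bounds the stochastic gradients on a Wasserstein ball of radius $D$, and $r$ is a small initial scale. For $L$-smooth $U$ and exact gradients, $G$ can be replaced by $\sqrt{Ld}$.

This guarantee has four limitations. It needs of order $\eps^{-2}$ iterations to reach accuracy $\eps$. Its schedule is defined through the laws of the iterates, which cannot be computed in general. It holds on the event that these laws remain in the ball, although a tamed variant is shown to be stable for exact gradients. Finally, it requires convexity. The authors list the second and fourth points as open problems.

When the problem constants are known, $\mathrm{polylog}(1/\eps)$ stochastic gradients suffice \citep{ccdr2}. Removing that knowledge presents a specific obstacle. A step size may be too large only because of gradients that occur with probability comparable to $\eps$, and a run of polylogarithmic length will almost never see them. The accuracy of a candidate step size therefore cannot be checked empirically at an affordable cost. We give two ways to choose the step size without checking it.

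\subsection{Contributions}
The inputs of our algorithms are a starting point $x_0$, a budget $T$, an accuracy $\eps$, and a small initial scale $r$. As in \eqref{eq:fuse}, $r$ enters only through a logarithm. The budget counts every gradient query made by every particle.

\begin{itemize}
\item For log-concave targets, we obtain KL error $\eps$ as soon as
\[
\boxed{\;T\gtrsim (G^2+Ld)D^2\,\log^4\frac T\eps\;\log T\;\log\frac{TD}{r}\;}
\]
(Theorem \ref{thm:convex}). Thus the factor $\eps^{-2}$ implied by \eqref{eq:fuse} becomes polylogarithmic, with the same polynomial dependence on $G,L,d,D$. The guarantee is for the last iterate of a finite-particle algorithm, with no stability assumption. It covers nonsmooth and smooth potentials, with exact or stochastic gradients.

\item The algorithm rests on an observable, dimension-free certificate (Proposition \ref{prop:stall}). If the diffusion at time $t$ is within $\sqrt t/8$ of its starting point with probability $7/8$, then $W_2^2(\delta_{x_0},\pi)\le t$. Checking this to constant precision suffices to select step sizes for accuracy $\eps$.

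\item For possibly non-log-concave targets with Poincar\'e constant $\CP$ and stochastic gradients bounded by $G$, we obtain total variation error $\eps$ with $G^2\CP(\Phi_0+d)$ queries, up to logarithmic factors (Theorem \ref{thm:pi}). Here $\Phi_0=\log(3G^d/\pi(x_0))$ measures the quality of the starting point.
\end{itemize}

A standard two-point argument shows that the term $G^2D^2$ cannot be improved by any algorithm, tuned or not (Proposition \ref{prop:lower}). We obtain these gains by changing the time discretization as well as the schedule. Section \ref{sec:discussion} states precisely which parts of \citet{sn} are covered.

\subsection{Related Work}

\subsubsection{Adaptive and Parameter-Free Optimization}
\textsc{Fuse} adapts the distance-over-gradients rule of \citet{dog}, which builds on \citet{ch22}. From this line of work we take the idea of starting at a small scale and letting the distance travelled reveal the right one. Saturation of that distance was used as a diagnostic for stochastic gradient descent by \citet{pdf}. Our second algorithm decreases its step size geometrically, a device used by \citet{ge} and \citet{lzo} to adapt to unknown curvature.

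\subsubsection{Tuning-Free Sampling}
Samplers based on coin betting \citep{coin} need no step size, but lack non-asymptotic guarantees under standard assumptions. The bound \eqref{eq:fuse} is the closest earlier result to ours. We know of no published tuning-free guarantee with polylogarithmic dependence on $1/\eps$ for either class of targets considered here.

\subsubsection{High-Accuracy Sampling and Simulation}
\citet{ccdr1,ccdr2} implement the proximal sampler by first-order rejection sampling. For Lipschitz potentials and bounded noise, Theorem 3.4 of the latter paper gives total variation error $\eps$ with $\widetilde O(G^2\CP(\Delta+\log(1/\eps)))$ queries, where $\Delta=\log(1+\chi^2(\mu_0\|\pi))$. For log-concave targets it also gives $\widetilde O(G^2W_2^2(\mu_0,\pi)/\eps^2)$. The step size there is set from the regularity and noise constants. Theorem \ref{thm:pi} is a tuning-free counterpart of the first bound. From a point start, Theorem \ref{thm:convex} removes both the tuning and the factor $\eps^{-2}$ from the second.

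Diffusions can also be simulated exactly or to high accuracy \citep{ccrz,bjl}, including when the drift is only bounded and measurable \citep[Lemma F.1]{score}. We use such a simulator as a tool. Ours combines the random time grids of unbiased parametrix estimators \citep{bk,htt,flrs} with the sign flips of Barker-type schemes \citep{lz,ilnvz,mz}. We include its analysis because we need stochastic, unbounded drifts and a pointwise bound on the output density.

\subsection{Paper Organization}
Section \ref{sec:prelim} fixes notation and records the known results that we use. Section \ref{sec:disc} describes the time discretization. Section \ref{sec:main} contains the two schedules and their guarantees, and Section \ref{sec:conclusions} concludes. Proofs of the technical lemmas are in Appendix \ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{General Notation}
We write $|\cdot|$ for the Euclidean norm, $B(x,a)$ for the closed ball, $\|\xi\|_p=(\E|\xi|^p)^{1/p}$, and $\mu f=\int f\dd\mu$. We set $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, which is at most $\frac12\chi^2(\mu\|\nu)^{1/2}$. The letter $C$ denotes a universal constant whose value may change between occurrences.

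The potential $U:\R^d\to\R$ is locally Lipschitz. In the analysis we normalize it so that $\pi=e^{-U}$. A \emph{query} at $x$ returns $g(x,b)$, where $g$ is measurable, $b$ is a fresh independent mini-batch, and $\E g(x,b)=\nabla U(x)$ for almost every $x$. The algorithms have no other access to $U$.

\subsection{The Gradient Flow}
Let $(P_t)$ be the semigroup of
\begin{equation}\label{eq:sde}
\mathrm dX_t=-\nabla U(X_t)\dd t+\sqrt2\dd w_t .
\end{equation}
Our potentials are either convex or globally Lipschitz. In both cases \eqref{eq:sde} has a unique non-explosive solution, whose law has a density at positive times, and $P_t$ is reversible with respect to $\pi$.

We say that $\pi$ has Poincar\'e constant $\CP$ if $\mathrm{Var}_\pi f\le\CP\,\pi|\nabla f|^2$ for all smooth $f$. The constant need not be the smallest one. We use the following known facts.

\begin{enumerate}
\item[(F1)] $\chi^2(\mu P_t\|\pi)\le e^{-2t/\CP}\chi^2(\mu\|\pi)$ \citep[Section 4.2]{bgl}.

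\item[(F2)] If $f$ is $1$-Lipschitz, then $\pi\exp((f-\pi f)/\sqrt{\CP})\le3$ \citep{bl}.

\item[(F3)] A log-concave $\pi$ with mean $\bar x$ has Poincar\'e constant $34\int|y-\bar x|^2\dd\pi(y)$. This is the isoperimetric bound of \citet{kls}, in its log-concave form \citep{lv}, combined with Cheeger's inequality and $16/(\log2)^2<34$.

\item[(F4)] If $U$ is convex, the distance between two solutions of \eqref{eq:sde} driven by the same Brownian motion is non-increasing. Moreover, for bounded measurable $f$,
\begin{equation}\label{eq:harnack}
(P_tf(x))^2\le P_t(f^2)(y)\,e^{|x-y|^2/(2t)} .
\end{equation}
This is the Harnack inequality of \citet{wang}. It passes to nonsmooth convex $U$ by the stability theorem of \citet{asz}.
\end{enumerate}

\section{Time Discretization}\label{sec:disc}

Algorithm \ref{alg:flow} approximates $P_\tau$ using at most $m$ queries. The gradient determines only the sign of each Gaussian increment. We write $\clip(a)=\max\{-1,\min\{a,1\}\}$.

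\begin{algorithm}[ht]
\caption{$\Flow(x,\tau,m)$}\label{alg:flow}
\begin{algorithmic}[1]
\State Set the step size $\eta=4\tau/m$. Let $s_i=\eta E_i^2/2$, with $E_1,E_2,\dots$ independent standard exponentials.
\State Let $N=\max\{i\ge0:s_1+\dots+s_i<\tau\}$. If $N>m$, set $N=0$.
\State Draw $Z_0\sim\mathcal N(0,\mathbf I_d)$ and set $x\gets x+\sqrt{2s_0}\,Z_0$, where $s_0=\tau-\sum_{i=1}^Ns_i$.
\For{$i=N,N-1,\dots,1$}
\State Draw $Z_i\sim\mathcal N(0,\mathbf I_d)$ and query $g(x,b_i)$.
\State Set $\sigma_i=1$ with probability $\frac12\big(1-\clip(\sqrt\eta\langle g(x,b_i),Z_i\rangle)\big)$, and $\sigma_i=-1$ otherwise.
\State Set $x\gets x+\sigma_i\sqrt{2s_i}\,Z_i$.
\EndFor
\State \textbf{Output:} $x$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:flow}
Let $Q$ be the Markov kernel of $\Flow(\cdot,\tau,m)$, where $m\ge1$.
\begin{enumerate}
\item[(a)] For every $x$, $Q(x,\cdot)\le2^m\mathcal N(x,2\tau\mathbf I_d)$ as measures. If $X'\sim Q(x,\cdot)$, then $\|X'-x\|_8\le6\sqrt{d\tau m}$.
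\item[(b)] Let $(X_u)$ solve \eqref{eq:sde} with $X_0\sim\mu$, and let $b$ be independent of it. Suppose that $\ell\ge2$, that $\|g(X_u,b)\|_\ell\le\Gamma$ for $0<u\le\tau$, and that $m\ge30\ell\max\{1,\tau\Gamma^2\}$. Then
\[
\TV(\mu Q,\mu P_\tau)\le me^{-\ell}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:flow}.
\end{proof}

The moment condition in (b) concerns the exact diffusion alone. This is why we will not need to assume that the iterates are stable.

\section{Main Results}\label{sec:main}

Throughout this section $x_0\in\R^d$, $r>0$, $T\ge3$ is an integer, $\eps\in(0,1)$, and
\begin{equation}\label{eq:ell}
\ell=\lceil12\log(T/\eps)\rceil,\qquad\text{so that}\qquad e^{-\ell}\le(\eps/T)^{12}.
\end{equation}

\subsection{Assumptions}
We impose one of the following two conditions. Let $D_0=W_2(\delta_{x_0},\pi)=(\int|y-x_0|^2\dd\pi)^{1/2}$ and $\bar U=U-\min U$.

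\begin{assumption}[Log-concave setting]\label{ass:convex}
The potential $U$ is convex. There are $G,L\ge0$ and $D\ge\max\{D_0,r\}$ such that, for every $x$, almost surely,
\[
|g(x,b)|\le G\rho(x)+\sqrt{2L\bar U(x)},\qquad \rho(x):=1+|x-x_0|/D .
\]
We write $\kappa=(G^2+Ld)D^2$.
\end{assumption}

\begin{assumption}[Non-log-concave setting]\label{ass:pi}
For every $x$, $|g(x,b)|\le G$ almost surely. The target has Poincar\'e constant $\CP\ge r^2$.
\end{assumption}

Assumption \ref{ass:convex} contains both settings of \eqref{eq:fuse}.

\begin{example}[Nonsmooth potentials]
Suppose, as in \eqref{eq:fuse}, that $\|g(\cdot,b)\|_{L^2(\mu)}\le G$ almost surely whenever $W_2(\mu,\delta_{x_0})\le D$. Take $\mu=(1-p)\delta_{x_0}+p\delta_x$ with $p=\min\{1,D^2/|x-x_0|^2\}$. This gives $|g(x,b)|\le G/\sqrt p\le G\rho(x)$. Hence Assumption \ref{ass:convex} holds with $L=0$ and $\kappa=G^2D^2$.
\end{example}

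\begin{example}[Smooth potentials]
If $U$ is convex and $L$-smooth, then $|\nabla U|^2\le2L\bar U$. If the gradient noise is bounded by $\sigma$, Assumption \ref{ass:convex} holds with $\kappa=(\sigma^2+Ld)D^2$. The smooth analysis of \citet{sn} treats $\sigma=0$.
\end{example}

\subsection{Log-Concave Setting}
In this subsection $(X_t)$ starts from $x_0$, and $\mu_t=\delta_{x_0}P_t$.

\subsubsection{A Certificate for the Distance to the Target}
Let $(Y_t)$ be a stationary solution of \eqref{eq:sde} driven by the same Brownian motion as $(X_t)$. By (F4),
\begin{equation}\label{eq:disp}
|X_t-x_0|\le|Y_0-x_0|+|Y_t-x_0|,\qquad\text{so}\qquad\E|X_t-x_0|^2\le4D_0^2 .
\end{equation}
The displacement therefore falls far below the diffusive scale $\sqrt t$ once $t\gg D_0^2$. Our schedule relies on the converse.

\begin{proposition}\label{prop:stall}
Let $U$ be convex and $t>0$. If $\mu_t(B(x_0,\sqrt t/8))\ge7/8$, then $D_0^2\le t$.
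\end{proposition}

\begin{proof}
Translate so that $x_0=0$. Put $a=\sqrt t/8$, $B=B(0,a)$, and $B'=B(0,4a)$. For $y\in B'$, \eqref{eq:harnack} gives $P_t\mathbf 1_B(y)\ge(7/8)^2e^{-1/8}\ge2/3$. By invariance, $\pi(B)=\pi P_t\mathbf 1_B\ge\frac23\pi(B')$. Equivalently,
\[
\pi(B'\setminus B)\le\tfrac12\pi(B).
\]
We turn this local comparison into a tail bound by a variant of the argument of \citet{borell}. For $j\ge1$, let $S_j=\{y:2ja<|y|\le2(j+1)a\}$. If $y\in S_j$ and $z\in B$, then
\[
a<\big|\tfrac1jy+(1-\tfrac1j)z\big|\le3a+a/j\le4a .
\]
Thus $\frac1jS_j+(1-\frac1j)B\subset B'\setminus B$. Log-concavity yields $\pi(S_j)^{1/j}\pi(B)^{1-1/j}\le\frac12\pi(B)$. Since $0<\pi(B)\le1$, we get $\pi(S_j)\le2^{-j}$. Therefore
\[
D_0^2\le4a^2\Big(1+\sum_{j\ge1}(j+1)^22^{-j}\Big)=48a^2\le t. \qedhere
\]
\end{proof}

The certificate also controls mixing. In \eqref{eq:harnack}, take $x=x_0$, move the exponential to the left, and integrate against $\pi(\mathrm dy)$. Jensen's inequality gives $(\mu_tf)^2\le e^{D_0^2/(2t)}\pi f^2$, that is,
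\begin{equation}\label{eq:chi}
1+\chi^2(\mu_t\|\pi)\le e^{D_0^2/(2t)} .
\end{equation}
If $t\ge D_0^2$, then $\chi^2(\mu_t\|\pi)\le1$, and (F3) allows $\CP=34t$. By (F1),
\begin{equation}\label{eq:mix}
\TV(\mu_{t'},\pi)\le e^{-\ell}\qquad\text{whenever }t\ge D_0^2\text{ and }t'\ge64\ell t .
\end{equation}

\subsubsection{The Adaptive Schedule}
We divide time into epochs of doubling length. Set $n=512\ell$, $t_0=0$, and, for $k\ge1$,
\begin{equation}\label{eq:schedule}
\boxed{\;t_k=\frac{2^{k-1}r^2}{T},\qquad\tau_k=t_k-t_{k-1},\qquad m_k=\Big\lfloor\frac{T}{2nk\log(eT)}\Big\rfloor\;}
\end{equation}
Algorithm \ref{alg:stall} runs $n$ pilot particles until they stall. It then runs a fresh particle for about $64\ell$ times as long. If it ever reaches an epoch with $m_k=0$, it halts and returns $x_0$. Since $\sum_{k\le T}1/k\le\log(eT)$, each of its two stages makes at most $T/2$ queries.

\begin{algorithm}[ht]
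\caption{\textsc{Stall}}\label{alg:stall}
\begin{algorithmic}[1]
\Require Starting point $x_0$; small scale $r$; budget $T$; accuracy $\eps$.
\State \emph{Pilot stage.} Set $x^1=\dots=x^n=x_0$.
\For{$k=1,2,\dots$}
\State Independently for each $i$, set $x^i\gets\Flow(x^i,\tau_k,m_k)$.
\State If at most $n/16$ particles lie outside $B(x_0,\sqrt{t_k}/8)$, set $\hat k=k$ and leave the loop.
\EndFor
\State \emph{Sampling stage.} Set $x=x_0$ and $k_+=\lceil\log_2(64\ell)\rceil$.
\For{$k=1,\dots,\hat k+k_+$}
\State Set $x\gets\Flow(x,\tau_k,nm_k)$.
\EndFor
\State \textbf{Output:} $x$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Convergence Analysis}
We first bound the stochastic gradients along the exact flow.

\begin{lemma}\label{lem:moments}
Under Assumption \ref{ass:convex}, we have $\kappa\ge d^2/8$ and $\bar U\le C\kappa\rho^4$. For all $p\ge2$ and $u>0$,
\[
D^2\|g(X_u,b)\|_p^2\le C\min\big\{\kappa p^2(1+D^2/u),\ \kappa^2p^4\big\}.
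\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:moments}.
\end{proof}

\begin{theorem}\label{thm:convex}
There is a universal constant $C_1$ with the following property. Let Assumption \ref{ass:convex} hold, and let
\begin{equation}\label{eq:budget}
T\ge C_1\,\kappa\,\log^4(T/\eps)\,\log T\,\log(TD/r).
\end{equation}
Then Algorithm \ref{alg:stall} makes at most $T$ queries. With probability at least $1-\eps$ over the pilot stage, the law $\nu$ of the output given that stage satisfies
\[
\KL(\nu\|\pi)\le\eps .
\]
The unconditional law of the output is within $\eps$ of $\pi$ in total variation.
\end{theorem}

\begin{proof}
Let $k_*$ be the first index with $t_{k_*}\ge2^{14}D^2$, and let $K=k_*+k_+$. Since $t_1\le D^2/T$,
\[
t_{k_*}\le2^{15}D^2,\qquad t_K\le2^{22}\ell D^2 .
\]
As $\kappa\ge1/8$, condition \eqref{eq:budget} implies $\ell\le T$ when $C_1$ is large. Hence $K\le C\log(TD/r)$. Given any constant $A\ge1$, we can therefore choose $C_1$ so that
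\begin{equation}\label{eq:mk}
m_k\ge A\kappa\ell^3\quad\text{and}\quad T\ge nm_k\ge A\kappa\ell^4\qquad(k\le K).
\end{equation}
In particular $K\le T$. The constants $C$ below do not depend on $A$.

\emph{Step 1: both stages follow the flow.} Let $\Gamma_k$ be the supremum of $\|g(X_u,b)\|_\ell$ over $t_{k-1}<u\le t_k$. For $k\ge2$ we have $u\ge\tau_k$ on this interval, and we use the first bound of Lemma \ref{lem:moments}. For $k=1$ we use the second, with $\tau_1\le D^2/T$ and $T\ge\kappa\ell^4$. In both cases,
\[
\ell\tau_k\Gamma_k^2\le C\kappa\ell^3(1+t_k/D^2).
\]
The right side is at most $C\kappa\ell^3$ for $k\le k_*$, and at most $C\kappa\ell^4$ for $k\le K$. For $A$ large, Lemma \ref{lem:flow}(b) with $\mu=\mu_{t_{k-1}}$ thus applies to every pilot epoch $k\le k_*$ and every sampling epoch $k\le K$.

Markov kernels contract total variation, so the errors of successive epochs add. A particle run through $k$ of these epochs, with no stopping rule, therefore has law within $Te^{-\ell}\le1/64$ of $\mu_{t_k}$.

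\emph{Step 2: the pilot stops at the right scale.} Imagine that all pilots are continued to epoch $k_*$. They are then independent. Let $p_k$ be the probability that a given pilot lies outside $B(x_0,\sqrt{t_k}/8)$ after epoch $k$.

If $t_k<D_0^2$, Proposition \ref{prop:stall} and Step 1 give $p_k\ge\frac18-\frac1{64}\ge\frac3{32}$. On the other hand, \eqref{eq:disp} and Markov's inequality give
\[
p_{k_*}\le256D_0^2/t_{k_*}+\tfrac1{64}\le\tfrac1{32}.
\]
Both bounds are at distance $\frac1{32}$ from the threshold $\frac1{16}$. By Hoeffding's inequality, each of these tests gives the wrong answer with probability at most $e^{-2n/32^2}=e^{-\ell}$. So, with probability at least $1-Te^{-\ell}\ge1-\eps$,
\begin{equation}\label{eq:good}
t_{\hat k}\ge D_0^2\qquad\text{and}\qquad\hat k\le k_* .
\end{equation}

\emph{Step 3: total variation.} Condition on a pilot stage satisfying \eqref{eq:good}, and put $t=t_{\hat k+k_+}\ge64\ell t_{\hat k}$. The sampling stage uses fresh randomness. Step 1 and \eqref{eq:mix} therefore give
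\[
\delta:=\TV(\nu,\pi)\le2Te^{-\ell}.
\]
The unconditional error is at most $3Te^{-\ell}\le\eps$.

\emph{Step 4: relative entropy.} Let $h=\mathrm d\nu/\mathrm d\pi$ and $\log^+h=\max\{0,\log h\}$. We have $h\log h\le(h-1)_+(1+\log^+h)$, $\pi(h-1)_+=\delta$, and $(h-1)_+\le h$. By Cauchy--Schwarz,
\begin{equation}\label{eq:kltv}
\KL(\nu\|\pi)\le\delta+\sqrt\delta\,\|\log^+h\|_{L^2(\nu)} .
\end{equation}
Lemma \ref{lem:flow}(a) gives $\nu\le2^T\mathcal N(x_0,2t\mathbf I_d)$, so the density of $\nu$ is at most $2^T(12t)^{-d/2}$. Since Gaussians maximize entropy at a given second moment,
\[
\min U\le\pi U\le\tfrac d2\log(18D_0^2)\le\tfrac d2\log(12t).
\]
It follows that $\log^+h\le T+\bar U\le T+C\kappa\rho^4$.

Summing the displacement bound of Lemma \ref{lem:flow}(a) over epochs and using Cauchy--Schwarz,
\[
\|\rho\|_{L^8(\nu)}\le1+6\sqrt{dtT}/D\le C\sqrt{d\ell T}\le CT ,
\]
where the last step uses $d\le8\kappa$ and \eqref{eq:mk}. Hence $\|\log^+h\|_{L^2(\nu)}\le CT^5$. By \eqref{eq:kltv} and \eqref{eq:ell},
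\[
\KL(\nu\|\pi)\le CT^{11/2}e^{-\ell/2}\le C\eps^6T^{-1/2}.
\]
Since $T\ge A/8$, this is at most $\eps$ when $A$ is large.
\end{proof}

The user need not specify an accuracy. Choosing $\eps$ as a function of the budget gives rates that can be compared with the $T^{-1/2}$ in \eqref{eq:fuse}.

\begin{corollary}
Under Assumption \ref{ass:convex}, the conclusions of Theorem \ref{thm:convex} hold with $\eps=T^{-\log T}$ once $T\ge C\kappa\log^9T\,\log(TD/r)$. They hold with $\eps=\exp(-T^{1/5})$ once $T^{1/5}\ge C\kappa\log T\,\log(TD/r)$.
\end{corollary}

\begin{proof}
In \eqref{eq:budget}, bound $\log(T/\eps)$ by $2\log^2T$ and by $6T^{1/5}$, respectively.
\end{proof}

\subsubsection{Optimality}
The next bound is a version of a known argument \citep[see][]{cbl,ccdr2}. It shows that, in the nonsmooth stochastic setting, knowing the problem constants saves at most logarithmic factors in the worst case.

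\begin{proposition}\label{prop:lower}
For every $G\ge2$ there are two instances of Assumption \ref{ass:convex}, with $d=1$, $x_0=0$, $r=1$, $L=0$, and $D^2=6$, such that any algorithm with total variation error at most $1/4$ on both needs a budget $T\ge G^2D^2/108$.
\end{proposition}

\begin{proof}
Take $\pi_\pm(x)=\frac12e^{-|x\mp2|}$. Let the oracle return a value in $\{-G,G\}$ with mean $\operatorname{sign}(x\mp2)$, where $\operatorname{sign}(0)=1$. At any query point, the two answer distributions have KL divergence at most $\frac1G\log\frac{G+1}{G-1}\le4/G^2$. By the chain rule and Pinsker's inequality, the two output laws are within $\sqrt{2T}/G$ in total variation. But $\TV(\pi_+,\pi_-)\ge1-e^{-2}$, so they must be at least $1/3$ apart. Hence $T\ge G^2/18$.
\end{proof}

\subsection{Non-Log-Concave Setting}
Without convexity, particles may stall in one mode long before they mix, and Proposition \ref{prop:stall} fails. We therefore do not try to identify the right time scale. We pass a single particle through all scales, from the largest to the smallest.

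\subsubsection{The Adaptive Schedule}
Rounds with too small a step size are harmless, because they nearly preserve $\pi$. Rounds with too large a step size may send the particle anywhere. To undo their effect, each round begins by estimating $U(x)-U(x_0)$ and returns the particle to $x_0$ if the estimate is large. The threshold for this test does not involve $G$ or $\CP$.

In this subsection, we set
\[
\boxed{\;\tau_j=2^jr^2,\qquad m_j=\Big\lfloor\frac T{2j\log(eT)}\Big\rfloor,\qquad J=\Big\lfloor\frac T{2\log(eT)}\Big\rfloor\;}
\]
Algorithm \ref{alg:sweep} then makes at most $\sum_{j\le J}2m_j\le T$ queries.

\begin{algorithm}[ht]
\caption{\textsc{Sweep}}\label{alg:sweep}
\begin{algorithmic}[1]
\Require Starting point $x_0$; small scale $r$; budget $T$; accuracy $\eps$.
\State Set $x=x_0$.
\For{$j=J,J-1,\dots,1$}
\State Draw $u_1,\dots,u_{m_j}$ independently and uniformly from $[0,1]$, and compute
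\[
\widehat\Delta=\frac1{m_j}\sum_{i=1}^{m_j}\big\langle g(x_0+u_i(x-x_0),b_i),\,x-x_0\big\rangle .
\]
\State If $\widehat\Delta>6d\ell$, set $x\gets x_0$.
\State Set $x\gets\Flow(x,\tau_j,m_j)$.
\EndFor
\State \textbf{Output:} $x$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Convergence Analysis}
The analysis uses the scale-invariant potential
\[
\Phi(x)=\log\frac{3G^d}{\pi(x)},\qquad\Phi_0=\Phi(x_0).
\]

\begin{lemma}\label{lem:pi}
Let Assumption \ref{ass:pi} hold, and let $\bar x$ be the mean of $\pi$. Then $G^2\CP\ge d$, and the following hold for every $x$.
\begin{enumerate}
\item[(a)] $|x-\bar x|\le\sqrt{\CP}\,\Phi(x)$. In particular, $\Phi\ge0$.
\item[(b)] $\pi e^{\Phi/2}\le(12G^2\CP)^d$.
\item[(c)] $\TV(\delta_xP_\tau,\pi)\le\exp(\Phi(x)/2+1-\tau/\CP)$ for $\tau\ge\CP$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:pi}.
\end{proof}

The noise in $\widehat\Delta$ grows linearly with $|x-x_0|$. By part (a), so does the signal. The test is therefore reliable however far the particle has strayed.

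\begin{theorem}\label{thm:pi}
There is a universal constant $C_2$ with the following property. Let Assumption \ref{ass:pi} hold, and let
\[
T\ge C_2\,G^2\CP\Big(\Phi_0+d\log\frac T\eps\Big)\log\frac T\eps\;\log T\;\log\frac{T\CP}{r^2}.
\]
Then Algorithm \ref{alg:sweep} makes at most $T$ queries, and the law $\nu$ of its output satisfies $\TV(\nu,\pi)\le\eps$.
\end{theorem}

\begin{proof}
Put $\Lambda=\Phi_0+d\ell$, and let $j_*$ be the least $j\ge1$ with $\tau_j\ge8\CP\Lambda$. Since $r^2\le\CP$, we have $\tau_{j_*}\le16\CP\Lambda$. For $C_2$ large, the budget condition and $G^2\CP\ge1$ give $\Lambda\le T$ and $12G^2\CP\le T$. Hence $j_*\le C\log(T\CP/r^2)$. Increasing $C_2$, we obtain
\[
m_j\ge480\,G^2\CP\Lambda\ell\qquad(j\le j_*).
\]
Thus $j_*\le J$, and Lemma \ref{lem:flow}(b) applies with $\Gamma=G$ in every round $j\le j_*$, from any initial law.

\emph{Step 1: the test.} Fix $j\le j_*$. By Fubini's theorem in polar coordinates about $x_0$, the mean of $\widehat\Delta$ is $U(x)-U(x_0)=\Phi(x)-\Phi_0$ for almost every $x$, and trivially for $x=x_0$. This suffices, because the output of \Flow{} has a density.

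By Lemma \ref{lem:pi}(a), each summand of $\widehat\Delta$ is at most $G\sqrt{\CP}(\Phi(x)+\Phi_0)$ in absolute value. By Hoeffding's inequality, the estimation error exceeds $\frac12(\Phi(x)+\Phi_0)$ with probability at most $2\exp(-m_j/(8G^2\CP))\le2e^{-\ell}$. Outside that event,
\begin{equation}\label{eq:test}
\tfrac12\Phi(x)-\tfrac32\Phi_0\le\widehat\Delta\le\tfrac32\Phi(x).
\end{equation}

\emph{Step 2: round $j_*$ mixes from any position.} Suppose that \eqref{eq:test} holds. If the particle is not reset, then $\Phi(x)\le12d\ell+3\Phi_0\le12\Lambda$. If it is reset, the same bound holds at $x_0$. From such a point, Lemma \ref{lem:pi}(c) puts the exact flow at time $\tau_{j_*}$ within $e^{1-2\Lambda}\le e^{-\ell}$ of $\pi$. So, whatever the earlier rounds did, the law after round $j_*$ is within $(m_{j_*}+3)e^{-\ell}$ of $\pi$.

\emph{Step 3: later rounds nearly preserve $\pi$.} Let $j<j_*$, and suppose that the particle enters round $j$ with law $\pi$. By Lemma \ref{lem:pi}(b) and $12G^2\CP\le T\le e^\ell$,
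\[
\pi(\Phi>4d\ell)\le e^{d\ell-2d\ell}\le e^{-\ell}.
\]
By \eqref{eq:test}, a reset then occurs with probability at most $3e^{-\ell}$. Since $\pi P_{\tau_j}=\pi$, the law after the round is within $(m_j+3)e^{-\ell}$ of $\pi$.

Each round is a Markov kernel, so these errors add. Therefore $\TV(\nu,\pi)\le\sum_{j\le j_*}(m_j+3)e^{-\ell}\le Te^{-\ell}\le\eps$.
\end{proof}

\subsection{Discussion}\label{sec:discussion}

\subsubsection*{Scope of the comparison}
Our results concern the objective $\KL(\cdot\|\pi)$, the main application of \citet{sn}. They do not analyze \textsc{Fuse} itself or the forward Euler discretization. We start from a point, so $D$ includes the spread of $\pi$, whereas \eqref{eq:fuse} can benefit from an initial law that is already close to $\pi$ in $W_2$.

With stochastic gradients, we bound the error of the law of the returned sample, averaged over the mini-batches that produce it. The stochastic form of \eqref{eq:fuse} conditions on a mini-batch sequence shared by all particles. Our bounds also contain more logarithmic factors than \eqref{eq:fuse}, so the gain in rate appears once $1/\eps$ exceeds a polylogarithmic threshold.

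\subsubsection*{Interaction energies}
Consider
\[
\mathcal F(\mu)=\mu V+\tfrac12\iint W(x-y)\dd\mu(x)\dd\mu(y)+\mathrm{Ent}(\mu),
\]
with $V,W$ convex and $\mathrm{Ent}(\mu)=\int\mu\log\mu$. For $M\ge2$ particles, put
\[
U_M=\sum_iV(x_i)+\frac1{2(M-1)}\sum_{i\ne j}W(x_i-x_j),\qquad\mathcal F_M(\nu)=\frac{\nu U_M+\mathrm{Ent}(\nu)}M .
\]
Then $\mathcal F_M(\mu^{\otimes M})=\mathcal F(\mu)$, and $M(\mathcal F_M-\min\mathcal F_M)$ is the KL divergence from the Gibbs measure of $U_M$. Whenever $U_M$ satisfies Assumption \ref{ass:convex}, Theorem \ref{thm:convex} therefore gives $\mathcal F_M(\nu)\le\inf\mathcal F+\eps/M$ with probability at least $1-\eps$. The cost grows with $M$, so this is a finite-particle guarantee and not a mean-field rate.

\section{Conclusions}\label{sec:conclusions}

\subsection{Summary}
Tuning-free sampling from stochastic gradients is possible at a cost polylogarithmic in the inverse accuracy. For log-concave targets, the time at which pilot particles stall determines the step size. For Lipschitz potentials under a Poincar\'e inequality, a sweep over step sizes with a reset test makes it unnecessary to identify the right one.

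\subsection{Future Work}
We do not claim that the term $LdD^2$ is optimal. Tuned samplers have better dimension dependence for smooth potentials \citep{ccdr2}, and it would be useful to match them. Other open directions are unbounded gradients in Theorem \ref{thm:pi} and bounds for interaction energies that are uniform in the number of particles. We chose the numerical constants to keep the proofs short, and we have not evaluated the algorithms empirically.

\appendix

\section{Additional Proofs}\label{app}

\subsection{Time Discretization}\label{app:flow}

\begin{proof}[Proof of Lemma \ref{lem:flow}]
Let $Z\sim\mathcal N(0,\mathbf I_d)$ and $H_sf(x)=\E f(x+\sqrt{2s}Z)$. Since $\clip$ is odd, one pass through the loop with $s_i=s$ has the Markov kernel
\[
K_sf(x)=\E\big[f(x+\sqrt{2s}Z)\big(1-\clip(\sqrt\eta\langle g(x,b),Z\rangle)\big)\big].
\]

(a) Condition on $N$ and $(s_i)$. We have $K_s\le2H_s$, $N\le m$, and $\sum_{i=0}^Ns_i=\tau$. This proves the domination. The displacement is at most $\sum_{i=0}^N\sqrt{2s_i}|Z_i|$. As $\|Z\|_8\le\sqrt{8d}$, its $L^8$ norm is at most $\sqrt{2\tau(m+1)}\sqrt{8d}\le6\sqrt{d\tau m}$.

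(b) We first omit the instruction that resets $N$ when $N>m$. Keep $\eta$ fixed. For $t\le\tau$, let $\nu_t$ be the output law with horizon $t$ and initial law $\mu$, and let $\mu_t=\mu P_t$. The gap $s_1$ has survival function and density
\[
S(s)=e^{-\sqrt{2s/\eta}},\qquad q(s)=S(s)/\sqrt{2\eta s}.
\]
The step of length $s_1$ is performed last. Conditioning on $s_1$ gives
\begin{equation}\label{eq:renew1}
\nu_tf=S(t)\,\mu H_tf+\int_0^tq(s)\,\nu_{t-s}K_sf\dd s .
\end{equation}

Let $\widetilde K_s$ be the signed kernel obtained by deleting $\clip$ from $K_s$. For $f\in C_c^\infty(\R^d)$, Gaussian integration by parts gives
\[
\widetilde K_sf=H_sf-\sqrt{2\eta s}\,\langle\nabla U,\nabla H_sf\rangle\qquad\text{almost everywhere.}
\]
Put $\psi(s)=\mu_{t-s}H_sf$. Apply It\^o's formula to $u\mapsto H_{t-u}f(X_u)$, and note that $\E|\nabla U(X_u)|\le\Gamma$. This shows that $\psi$ is absolutely continuous, with $\psi'(s)=\mu_{t-s}\langle\nabla U,\nabla H_sf\rangle$. Integrating $(S\psi)'=-q\psi+S\psi'$ over $[0,t]$ and using $S(s)=q(s)\sqrt{2\eta s}$, we find
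\begin{equation}\label{eq:renew2}
\mu_tf=S(t)\,\mu H_tf+\int_0^tq(s)\,\mu_{t-s}\widetilde K_sf\dd s .
\end{equation}

Equations \eqref{eq:renew1} and \eqref{eq:renew2} differ only through the clipping. Given $g$, the variable $\langle g,Z\rangle$ is centered Gaussian with variance $|g|^2$. So, for $|f|\le1$ and $0<u\le\tau$,
\[
|\mu_u(K_s-\widetilde K_s)f|\le\E\big(\sqrt\eta|\langle g(X_u,b),Z\rangle|-1\big)_+\le\E\big(\sqrt\eta|\langle g(X_u,b),Z\rangle|\big)^\ell\le(\eta\Gamma^2\ell)^{\ell/2}.
\]
This is at most $e^{-\ell}$, since $\eta\Gamma^2\ell\le4/30<e^{-2}$.

Let $\mathcal E(t)=2\,\TV(\nu_t,\mu_t)$. Subtract \eqref{eq:renew2} from \eqref{eq:renew1}, use that $K_s$ is Markov, and take the supremum over $f\in C_c^\infty$ with $|f|\le1$. We obtain
\[
\mathcal E(t)\le\int_0^tq(s)\big(\mathcal E(t-s)+e^{-\ell}\big)\dd s .
\]
Since $\mathcal E\le2$, iteration gives $\mathcal E(\tau)\le e^{-\ell}\sum_{i\ge1}\PP(s_1+\dots+s_i<\tau)$.

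From $e^{-a}\le1-a+a^2/2$ we have $\E e^{-s_1/(6\eta)}\le1-\frac16+\frac1{12}\le e^{-1/12}$. As $\tau/(6\eta)=m/24$, Markov's inequality gives
\[
\PP(s_1+\dots+s_i<\tau)\le\min\{1,e^{m/24-i/12}\}.
\]
These bounds sum to at most $m/2+12\le m$, so $\TV(\nu_\tau,\mu_\tau)\le\frac m2e^{-\ell}$. Finally, the omitted instruction takes effect with probability at most $e^{-m/24}\le e^{-\ell}$. The total error is at most $me^{-\ell}$.
\end{proof}

\subsection{Log-Concave Setting}\label{app:moments}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
\emph{Bounds under $\pi$.} Let $x_*$ minimize $U$. Convexity gives $\bar U((x+x_*)/2)\le\bar U(x)/2$, so $\int e^{-\bar U/2}\le2^d\int e^{-\bar U}$. Thus
\begin{equation}\label{eq:Ubar}
\pi e^{\bar U/2}\le2^d,\qquad\pi\bar U\le2d .
\end{equation}
By unbiasedness, $|\nabla U|\le G\rho+\sqrt{2L\bar U}$ almost everywhere. As $\pi\rho^2\le4$, we get $\pi|\nabla U|^2\le8(G^2+Ld)$. Integration by parts gives
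\[
d=\int\langle\nabla U(y),y-x_0\rangle\dd\pi(y)\le\sqrt{8\kappa}.
\]

\emph{Pointwise growth.} By Markov's inequality, there is a point $y$ with $|y-x_0|\le2D$ and $\bar U(y)\le4d$. The function $w=(1+\bar U)^{1/2}$ is locally Lipschitz, with $|\nabla w|\le G\rho+\sqrt L$ almost everywhere. Fix $x$. The ball $B(x_0,2D\rho(x))$ contains $x$ and $y$, and $\rho\le3\rho(x)$ on it. Also $|x-y|\le2D\rho(x)$. Hence
\[
w(x)\le\sqrt{1+4d}+2D\rho(x)\big(3G\rho(x)+\sqrt L\big)\le C\sqrt\kappa\,\rho(x)^2 .
\]
This proves $\bar U\le C\kappa\rho^4$. Substituting into Assumption \ref{ass:convex} and using $\kappa\ge1/8$ gives
\begin{equation}\label{eq:gcrude}
D|g(x,b)|\le C\kappa\rho(x)^2 .
\end{equation}

\emph{Bounds along the flow.} By (F2) and (F3), $\|Y_0-x_0\|_p\le CpD$ for $Y_0\sim\pi$. By \eqref{eq:disp}, it follows that $\|\rho(X_u)\|_p\le Cp$ for all $u$ and $p\ge2$. With \eqref{eq:gcrude}, this gives $D^2\|g(X_u,b)\|_p^2\le C\kappa^2p^4$.

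Next, Cauchy--Schwarz, \eqref{eq:chi}, and \eqref{eq:Ubar} give $\E e^{\bar U(X_u)/4}\le2^{d/2}e^{D^2/(4u)}$. Therefore
\[
\PP\big(\bar U(X_u)>2d+D^2/u+z\big)\le e^{-z/4}\qquad(z\ge0),
\]
and so $\|\bar U(X_u)\|_{p/2}\le C(p+d+D^2/u)$. Since $|g|^2\le2G^2\rho^2+4L\bar U$,
\[
D^2\|g(X_u,b)\|_p^2\le CG^2D^2p^2+CLD^2(p+d+D^2/u)\le C\kappa p^2(1+D^2/u). \qedhere
\]
\end{proof}

\subsection{Non-Log-Concave Setting}\label{app:pi}

\begin{proof}[Proof of Lemma \ref{lem:pi}]
The potential is $G$-Lipschitz. The Poincar\'e inequality for the coordinate functions gives $\int|y-\bar x|^2\dd\pi\le d\CP$. Hence $d=\int\langle\nabla U,y-\bar x\rangle\dd\pi\le G\sqrt{d\CP}$, that is, $G^2\CP\ge d$.

(a) Choose a unit vector $\theta$ with $\langle\theta,x-\bar x\rangle=|x-\bar x|$. Apply (F2) to $\langle\theta,\cdot\rangle$, and use $\pi(x+z)\ge\pi(x)e^{-G|z|}$. This gives
\[
3\ge e^{|x-\bar x|/\sqrt{\CP}}\,\pi(x)\int e^{\langle\theta,z\rangle/\sqrt{\CP}-G|z|}\dd z .
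\]
By the symmetry $z\mapsto-z$, the integral is at least $\int e^{-G|z|}\dd z\ge\int e^{-G\sum_i|z_i|}\dd z\ge G^{-d}$. Taking logarithms proves (a).

(b) Use $\pi=3G^de^{-\Phi}$, part (a), and $|z|\ge\sum_i|z_i|/\sqrt d$. Then
\[
\pi e^{\Phi/2}\le3G^d\int e^{-|z|/(2\sqrt{\CP})}\dd z\le3\big(4G\sqrt{d\CP}\big)^d\le(12G^2\CP)^d .
\]

(c) Let $t=G^{-2}\le\CP$, and let $\gamma$ be the density of $\mathcal N(x,2t\mathbf I_d)$. By Girsanov's theorem for a drift bounded by $G$, the law $\delta_xP_t$ has density $h\gamma$ with $\int h^2\gamma\le e^{G^2t/2}=e^{1/2}$. Moreover,
\[
\sup_y\frac{\gamma(y)}{\pi(y)}\le\frac{(12t)^{-d/2}}{\pi(x)}\sup_{a\ge0}e^{Ga-a^2/(4t)}=\frac{e\,G^d}{12^{d/2}\,\pi(x)} .
\]
Hence $1+\chi^2(\delta_xP_t\|\pi)=\int h^2\gamma^2/\pi\le3G^d/\pi(x)=e^{\Phi(x)}$. Applying (F1) over the remaining time $\tau-t\ge\tau-\CP$ proves (c).
\end{proof}

\end{document}
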